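# Sharp Sup-Norm Rates at Every Sparsity for Smooth Graphons with a Monotone Eigenfunction or Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax sup-norm rate for estimating a graphon function from one network, at every sparsity level, in two standard identifiable models. The network has $n$ nodes and edge probabilities $\rho f(U_i,U_j)$, with $\rho$ known and $d=n\rho$. In the first model, $f$ has fixed rank, separated eigenvalues, and $s$-Hölder eigenfunctions ($s\ge1$) with means bounded away from zero. A prescribed eigenfunction, or the degree function, increases with slope bounded below. The rate is $n^{-1/2}+(d\log n)^{-s/2}$ for $d\ge\log n$, and $(\log\log n/\log n)^s$ for constant $d$. Consistent estimation is possible exactly when $d\ge n^{-o(1)}$. In the second model, $f$ is $s$-Hölder, has any rank, and its degree function increases with slope bounded below. We find the sharp rate here too; it differs from the first only by logarithmic factors near $d=n^{1/s}$. In both models, the worst-case relative error for a single connection probability is at least of order $(1+d)^{-1/2}$. The graphon can therefore be learned much faster than the connection matrix, and even when the matrix cannot be learned at all.

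## 1 Introduction

A graphon is usually estimated in two stages. One first estimates the latent positions of the nodes, or their connection probabilities, and then turns these estimates into a function. In a network with average degree of order $d$, each node is located only to within $d^{-1/2}$, and this error passes into the bound for the function.

Fan, Ma, Leng and Wu (2025) give such a method for low-rank graphons. They estimate the eigenfunctions at each node from path counts, sort the nodes by a monotone eigenfunction, and interpolate. For dense networks they obtain the sup-norm rate $\sqrt{\log n/n}$. They leave rates and optimality for sparse networks open.

We answer this question under quantitative versions of their assumptions. The answer shows that the two-stage scheme gives up a great deal. To learn the graphon one needs the distribution of the latent features, and this can be recovered without locating any node accurately.

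**Contributions.** Theorem 3.2 gives matching upper and lower bounds for the low-rank model, for every fixed rank, every smoothness $s\ge1$ and every sparsity level. The table shows its main regimes, together with the lower bound of Proposition 3.4 for one entry of the connection matrix.

| Degree $d=n\rho$ | Minimax sup-norm rate for $f$ | Lower bound for one $f(U_i,U_j)$ |
|---|---|---|
| $d\le n^{-c}$, $c>0$ fixed | $1$ | $1$ |
| $d\asymp1$ | $(\log\log n/\log n)^s$ | $1$ |
| $\log n\le d\le n^{1/s}/\log n$ | $(d\log n)^{-s/2}$ | $d^{-1/2}$ |
| $d\ge n^{1/s}/\log n$ | $n^{-1/2}$ | $d^{-1/2}$ |

A network of degree $n^{1/s}/\log n$ thus yields the same rate as a dense one. In the dense Lipschitz case, the theorem also shows that the factor $\sqrt{\log n}$ can be removed.

Theorem 3.3 drops the rank and spectral assumptions when the degree function is the monotone one. It gives the sharp rate, at every sparsity, for the canonical graphon of Bickel and Chen (2009), provided this graphon is smooth and its degree function has slope bounded below.

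The upper bounds use a multi-affine function of each node's edges that removes the edge noise in expectation. In the low-rank model we apply it to increasing linear combinations of the eigenfunctions, so that only one-dimensional deconvolutions are needed.

**Literature review.** Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017) determine minimax rates for the connection matrix. Bounds for the sparse graphon itself appear in the latter paper, in Klopp and Verzelen (2019), and in Lei (2021). On our scale, these bounds all contain a term of order at least $d^{-1/2}$. Such a term is unavoidable for unrestricted block models; see also McMillan and Smith (2018). Our results show that it disappears under monotone identification. Chan and Airoldi (2014) study the dense Lipschitz version of our second model and obtain mean squared error $O(\log n/n)$.

The closest idea in the network literature is due to Bickel, Chen and Levina (2011). They identify graphons from counts of "wheels", which are paths joined at a hub, and prove limit theorems for fixed counts in sparse networks. Our statistics combine counts of this kind with an unbounded number of spokes. More recently, Sogan and Rebafka (2026) study identification by rooted motifs, and Lunde and Lahiri (2026) prove uniform central limit theorems for degree distributions of sparse graphons.

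We also borrow from work on independent observations. Deconvolution kernels go back to Stefanski and Carroll (1990), and their local polynomial form to Delaigle, Fan and Carroll (2009). Jochmans and Weidner (2024) correct the bias of a distribution estimated from noisy draws. The scales $(d\log n)^{-1/2}$ and $\log\log n/\log n$, and the use of moment matching for lower bounds, are known from Wasserstein estimation of binomial and Poisson mixtures (Han, Jiao and Weissman, 2018; Vinayak et al., 2019; Miao et al., 2024). In a network the rows are dependent, the features to be deconvolved are unknown, and the target is a bivariate function up to its boundary.

**Structure.** Section 2 defines the models. Section 3 gives the estimators and the main results, and Section 4 discusses their scope. Appendix A contains the proofs, and Appendix B the technical lemmas.

**Notations.** Fix $s\ge1$ and put $\ell=\lceil s\rceil-1$. The norm $\|\phi\|_s$ is the largest of the sup-norms of the derivatives of $\phi$ of orders $0,\dots,\ell$ and the $(s-\ell)$-Hölder seminorms of those of order $\ell$. A function has *slope at least $c$* if all its difference quotients are at least $c$. We write $\Delta_t\phi(x)=\phi(x+t)-\phi(x)$. The positive constants $c,C$ may change from line to line and never depend on $n$, $\rho$ or the graphon in the class. The relation $\asymp$ means equality up to such constants.

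## 2 Sparse Low-rank and Canonical Models

Let $f:[0,1]^2\to[0,1]$ be symmetric, and let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Given these variables, the edges are independent, with
$$E_{ij}=E_{ji}\sim\mathrm{Bernoulli}(\rho f(U_i,U_j)),\qquad i<j.$$
Only the edges are observed. The scale $\rho\in(0,1]$ is known, and $d=n\rho$. Let $T$ be the integral operator with kernel $f$, and let $g=T1$ be the degree function.

**Assumption 2.1** (the class $\mathcal F_r$). We have $f(u,v)=\sum_{k=1}^r\lambda_kG_k(u)G_k(v)$ with orthonormal $G_k$, and:

(i) $|\lambda_k|\ge1/L$ for all $k$, and $\lambda_k-\lambda_{k+1}\ge1/L$ for $k<r$;

(ii) $\mu_k:=\int_0^1G_k\ge1/L$ and $\|G_k\|_s\le L$ for all $k$;

(iii) the reference function $G_*$ has slope at least $1/L$. Here $G_*$ is one of $g,G_1,\dots,G_r$, and which one is fixed in advance.

This is a uniform version of Assumptions 3.5 and 3.7 of Fan et al. (2025), which have $s=1$. The slope bound is stronger than their strict monotonicity. It is the kind of bound used by Chan and Airoldi (2014).

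**Assumption 2.2** (the class $\mathcal F_{\deg}$). We have $\|f\|_s\le L$, and $g$ has slope at least $1/L$.

Monotonicity fixes the parametrization in both classes, so the loss involves no rearrangement. For a fixed $\alpha\in(0,1/4]$, define the minimax error
$$\mathcal R_n(\mathcal F)=\inf\Big\{t:\ \text{some estimator satisfies }\sup_{f\in\mathcal F}\mathbb P(\|\hat f-f\|_\infty>t)\le\alpha\Big\}.$$
The rates are expressed through
$$\kappa=\begin{cases}\sqrt{d\log n},&d>\log n,\\[1mm] \dfrac{\log n}{\log(e\log n/d)},&d\le\log n,\end{cases}
\qquad
\kappa_*=\begin{cases}\sqrt{d\Lambda},&d>\log n,\\ \kappa,&d\le\log n,\end{cases}$$
where $\Lambda>0$ is defined by
$$(e^\Lambda-1)^{s+1}=\frac{n}{d^s\log n}.\tag{1}$$
For large $n$ we have $\kappa_*\le\kappa$. We also put $\nu=\max(1,\log n/d)$.

## 3 Methodology and Theory

Choose disjoint sets of nodes $V_0,V_0',V_1,\dots,V_{2r+1}$, each of size $m=\lfloor n/(2r+3)\rfloor$. For $\mathcal F_{\deg}$, take $r=1$ here and in Section 3.1.

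We say that a bound holds *with prescribed probability* if its failure probability can be made smaller than any given positive number by enlarging the constants. Each proof uses a bounded number of such events.

### 3.1 Learning One Increasing Function

Let $(w_j)_{j\in V_1}$ be weights computed from the edges among $V_1,\dots,V_{2r+1}$, and let $h>0$ be a bandwidth. For $i\in V_0\cup V_0'$ put
$$X(u)=\frac1m\sum_{j\in V_1}f(u,U_j)w_j,\qquad X_i=X(U_i),\qquad z_i=\Big(\frac{E_{ij}w_j}{m\rho h}\Big)_{j\in V_1}.$$
Suppose $X$ is close to an increasing function $Q$. For example, $w\equiv1$ gives $Q=g$. Then $Q$ is the quantile function of $Q(U_i)$, and it suffices to estimate the distribution function $F=Q^{-1}$.

Fix an even probability density $K(t)=\int\check K(\omega)e^{\mathrm i\omega t}d\omega$, with $\check K$ smooth and supported in $[-1,1]$. A normalized square of the Fourier transform of an even bump function will do. Let $K_h=h^{-1}K(\cdot/h)$. For integers $a\ge0$, the function $\varphi_a(t)=t^aK(t)$ also has a smooth transform $\check\varphi_a$ supported in $[-1,1]$. For $z\in\mathbb R^m$ define
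$$\Pi_z(\omega)=\prod_j(1+\mathrm i\omega z_j),\qquad \varphi_a[z,t]=\int\check\varphi_a(\omega)e^{-\mathrm i\omega t}\,\Pi_z(\omega)\,d\omega\in\mathbb R .$$
This is affine in each $z_j$. Hence, when the coordinates of $z$ are independent,
$$\mathbb E\,\varphi_a[z,t]=\varphi_a[\mathbb Ez,t].\tag{2}$$
The conditional mean of $z_i$ has small coordinates that sum to $X_i/h$. So $\varphi_a[z_i,x/h]$ is nearly unbiased for $\varphi_a((X_i-x)/h)$, even when $h$ is below the noise level $d^{-1/2}$. We discard unusually large terms and set
$$\hat\varphi_{a,i}(x)=\varphi_a[z_i,x/h]\;\mathbf 1\{|\Pi_{z_i}(1)|\le n^\gamma\},\qquad\gamma=\frac1{20s}.$$

The density of $Q(U_i)$ jumps at two unknown endpoints. We handle them with a constrained fit. For an integer $B$, call a distribution function $H$ a *candidate* if:

- it is piecewise linear with knots in $n^{-1}\mathbb Z$;
- its support is an interval in $[-B,B]$, on which its slopes lie in $[1/B,B]$;
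- $|\Delta_t^{\ell+1}H(x)|\le B|t|^s$ whenever $x,t\in n^{-1}\mathbb Z$ and both $x$ and $x+(\ell+1)t$ lie in the support.

> **Algorithm 1** (one increasing function).
>
> 1. For $x$ in the grid $\mathbb X=n^{-1}\mathbb Z\cap[-B-1,B+1]$, compute $\hat F(x)=\frac1{mh}\sum_{i\in V_0}\int_{-B-1}^x\hat\varphi_{0,i}(y)\,dy$.
> 2. Find a candidate $\hat H$ minimizing $\max_{x\in\mathbb X}|K_h*H(x)-\hat F(x)|$.
> 3. Output the inverse $\hat Q:[0,1]\to\mathbb R$ of $\hat H$ on its support.

For each of the $O(n^2)$ possible supports, step 2 is a linear program of polynomial size.

**Proposition 3.1.** *Let $Q$ have slope at least $1/C_0$ and $\|Q\|_s\le C_0$. Suppose that, with prescribed probability,*
$$\frac1m\sum_j|w_j|\le C_0,\qquad\max_j|w_j|\le C_0\nu^r,\qquad\|X-Q\|_\infty\le C_0\nu^rn^{-1/2}.\tag{3}$$
*Let $B$, and then $A$, be sufficiently large constants, and suppose that*
$$A(n^{-1/2}+\kappa^{-1})\le h\le1/A.\tag{4}$$
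*Then $\|\hat Q-Q\|_\infty\le C(n^{-1/2}+h^s)$ with prescribed probability.*

We run Algorithm 1 with $h=A(n^{-1/2}+\kappa^{-1})$. If this exceeds $1/A$, the rates below are of constant order, and we simply return $\hat f=0$.

### 3.2 Low-rank Graphons

For $f\in\mathcal F_r$ consider the functions
$$Q_0=G_*,\qquad Q_k=G_*+\frac{G_k}{2L^2}\quad(1\le k\le r).$$
Each has slope at least $1/(2L)$. Each is therefore determined by its own distribution, and together they determine all the $G_k$.

To construct weights we use the path identity of Fan et al. (2025), $T^a1=\sum_k\lambda_k^a\mu_kG_k$ for $a\ge1$. By Vandermonde inversion,
$$Q_k=\sum_{a=1}^rb_{ka}(\lambda,\mu)\,T^a1$$
for explicit rational functions $b_{ka}$. Let $E^{(a)}$ be the $V_a\times V_{a+1}$ block of the adjacency matrix, divided by $m\rho$. The vectors
$$w^{(0)}=\mathbf 1,\qquad w^{(a)}=E^{(1)}\cdots E^{(a)}\mathbf 1\quad(1\le a\le2r)$$
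are normalized counts of paths starting in $V_1$. Let $\Theta$ be the set of $(\lambda,\mu)\in[-1,1]^r\times[1/L,1]^r$ that satisfy Assumption 2.1(i).

> **Algorithm 2** (rank $r$).
>
> 1. Choose $(\hat\lambda,\hat\mu)\in\Theta$ minimizing, to within $n^{-1/2}$, the quantity $\max_{1\le a\le2r}\big|\sum_k\lambda_k^a\mu_k^2-m^{-1}\sum_jw_j^{(a)}\big|$.
> 2. For $0\le k\le r$, obtain $\hat Q_k$ from Algorithm 1 with $w=\sum_{a=1}^rb_{ka}(\hat\lambda,\hat\mu)w^{(a-1)}$.
> 3. Put $\hat G_k=2L^2(\hat Q_k-\hat Q_0)$ and output $\hat f(u,v)=\sum_{k=1}^r\hat\lambda_k\hat G_k(u)\hat G_k(v)$.

**Theorem 3.2.** *Fix $r\ge1$, $s\ge1$, $L\ge L_0(r,s)$ and $\alpha\in(0,1/4]$. For all sufficiently large $n$, uniformly in $\rho\in(0,1]$,*
$$\mathcal R_n(\mathcal F_r)\asymp n^{-1/2}+(1+\kappa)^{-s}.$$
*Algorithm 2 attains this rate, and its output has rank at most $r$.*

In particular, $\mathcal R_n(\mathcal F_r)\to0$ if and only if $d\ge n^{-o(1)}$. Also, $\mathcal R_n(\mathcal F_r)=O(n^{-1/2})$ if and only if $d\ge c\,n^{1/s}/\log n$ for some $c>0$. The condition $L\ge L_0$ is needed only for the lower bound, where the class must contain our examples.

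### 3.3 Graphons of Arbitrary Rank

For $f\in\mathcal F_{\deg}$, write $f(u,v)=q(g(u),g(v))$. We estimate $g$ as above. We then regress the edges between $V_0$ and $V_0'$ on the unobserved values $g(U_i)$ and $g(U_j)$.

> **Algorithm 3** (arbitrary rank).
>
> 1. Obtain $\hat g$ from Algorithm 1 with $w\equiv1$, and round its values to $\mathbb X$.
> 2. Take $h=A'(n^{-1/2}+\kappa_*^{-1})$ for a large constant $A'$. If $h>1/A'$, return $0$. Otherwise compute $\hat\varphi_{a,i}$ with this bandwidth and $w\equiv1$.
> 3. For $x\in\mathbb X$, form the matrix $\hat M(x)$ with entries $\frac1{mh}\sum_{i\in V_0}\hat\varphi_{a+b,i}(x)$, $0\le a,b\le\ell$. Put $W_i(x)=\frac1{mh}\sum_{a=0}^\ell(\hat M(x)^{-1})_{0a}\,\hat\varphi_{a,i}(x)$, or $0$ if the matrix is singular. Define $W_j'(x)$ from $V_0'$ in the same way.
> 4. Output $\hat f(u,v)=\rho^{-1}\sum_{i\in V_0,\,j\in V_0'}W_i(\hat g(u))\,W_j'(\hat g(v))\,E_{ij}$.

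**Theorem 3.3.** *Fix $s\ge1$, $L\ge L_0(s)$ and $\alpha\in(0,1/4]$. For all sufficiently large $n$, uniformly in $\rho\in(0,1]$,*
$$\mathcal R_n(\mathcal F_{\deg})\asymp n^{-1/2}+(1+\kappa_*)^{-s}.$$
*Algorithm 3 attains this rate.*

The rates in the two theorems agree when $d\le n^{1/s-c}$ for a fixed $c>0$, and when $d\ge n^{1/s}\log n$. In between they differ by at most a power of $\log n$. Without the low-rank structure, the threshold for root-$n$ estimation moves from $n^{1/s}/\log n$ to $n^{1/s}\log n$.

### 3.4 Comparison with the Connection Matrix

**Proposition 3.4.** *For $L\ge L_0$, each of the two classes contains a graphon $f_0$ with the following property. For all $n$, $\rho$ and $i\ne j$, every estimator $\hat p$, even one that knows $f_0$, satisfies*
$$\mathbb P\big(|\hat p-f_0(U_i,U_j)|\ge c(1+d)^{-1/2}\big)\ge1/3.$$

For example, take $s=4$ and $d=n^{1/3}$. The whole graphon can then be estimated uniformly to within $O(n^{-1/2})$. No method estimates even one entry $f_0(U_i,U_j)$ to within $o(n^{-1/6})$.

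## 4 Discussion

Under monotone identification, the two goals of graphon learning separate. Accuracy for the connection matrix is limited by the number of edges at one node. Accuracy for the graphon is governed by the highest frequency, of order $\kappa$ or $\kappa_*$, that the network as a whole can resolve. Smoothness converts this resolution into a rate.

The results treat $r$, $s$, $L$, $\rho$ and the choice of reference function as known. The constants are not optimized, and we have not studied the estimators numerically. Natural next problems are confidence bands in the root-$n$ regime, reference functions whose slope may vanish, and latent spaces of higher dimension.

## A Proofs

### A.1 Conventions for the upper bounds

We work in the setting of Proposition 3.1. The constants in this subsection and in Appendix B do not depend on $A$. Condition (4) implies $n\ge A^4$ and $\kappa\ge A^2$. There are two cases.

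- *Case I: $d\le\log n$.* Here $h\ge1/\log n$, so any fixed negative power of $n$ is at most a constant times any fixed power of $h$. Also $\nu\le n^{1/A^2}$, so we may assume $\nu^{r+1}\le n^{1/10}$.
- *Case II: $d>\log n$.* Here $\nu=1$ and $1/(dh^2)\le A^{-2}\log n$.

Put
$$\varepsilon=n^{-1/2}+h^s,\qquad\eta=\nu^rn^{-1/2},\qquad\beta=\frac1{nh^2}+h^s,\qquad\zeta=\beta+n^{2\gamma}\sqrt{\frac{\log n}{nh}}.$$
In both cases, $\eta/h$ and $\zeta$ can be made arbitrarily small by taking $A$ large. Moreover,
$$\eta+h\zeta\le C\varepsilon.\tag{5}$$
Only the term $n^{2\gamma}\sqrt{h\log n/n}$ needs comment. It is $O(n^{-1/2})$ if $h\le n^{-5\gamma}$. Otherwise $h^s\ge n^{-1/4}$, while the term is at most $n^{-2/5}\sqrt{\log n}$.

Let $\mathcal G$ be the $\sigma$-field generated by all latent variables and all edges among $V_1,\dots,V_{2r+1}$. Given $\mathcal G$, the coordinates of all the vectors $z_i$ are independent.

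Let $\Omega\in\mathcal G$ be the event that (3) holds and that the empirical distribution functions of $(U_i)_{i\in V_0}$ and $(U_i)_{i\in V_0'}$ are uniformly within $Cn^{-1/2}$ of the identity. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\Omega$ holds with prescribed probability.

Write $t_i=t_i(x)=(X_i-x)/h$, and let $F_m$ be the empirical distribution function of $(X_i)_{i\in V_0}$. Since $F$ is Lipschitz, $\|F_m-F\|_\infty\le C\eta$ on $\Omega$. Integration by parts then gives, for any fixed integrable $\phi$ of bounded variation,
$$\frac1{mh}\sum_{i\in V_0}\phi(t_i)=\int\phi(t)F'(x+ht)\,dt+O(\eta/h).\tag{6}$$
In particular,
$$\sum_{i\in V_0}(1+|t_i|)^{-2}\le Cmh.\tag{7}$$
The same statements hold for $V_0'$.

### A.2 Proof of Proposition 3.1

On its support, $F=Q^{-1}$ has bounded $s$-Hölder norm, and its slopes are bounded above and below. Move the endpoints of the support to $n^{-1}\mathbb Z$ by an affine change of variable, and then interpolate linearly on this grid. For large $B$, the result is a candidate within $C/n$ of $F$.

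By Lemma B.2(ii) and a union bound, $\max_{\mathbb X}|\hat F-K_h*F|\le C\varepsilon$ with prescribed probability. The choice of $\hat H$ then gives
$$\max_{\mathbb X}|K_h*(\hat H-F)|\le C\varepsilon.$$
This bound extends to $[-B-1,B+1]$ because the function is Lipschitz. It extends to all of $\mathbb R$ because $\hat H-F$ vanishes outside $[-B,B]$ and $K$ decays faster than any power.

Rounding $x$ and $t$ to the grid changes $\Delta_t^{\ell+1}\hat H(x)$ by $O(1/n)$. Hence $\hat H$ and $F$ both satisfy the hypotheses of Lemma B.3, with a larger constant in place of $B$. That lemma gives $\|\hat Q-Q\|_\infty\le C\varepsilon$. ∎

### A.3 Proof of the upper bound in Theorem 3.2

**Step 1: path counts.** For bounded $\phi$ and $0\le a\le2r$, consider $m^{-1}\sum_j\phi(U_j)w_j^{(a)}$. It is an average over paths with one node in each of $V_1,\dots,V_{a+1}$, and its mean is $\langle\phi,T^a1\rangle$.

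Disjoint paths give independent terms. A fraction $O(m^{-v})$ of the pairs of paths share $v\ge1$ nodes. Such a pair shares at most $v-1$ edges, so its covariance is $O(\rho^{-(v-1)})$. The variance is therefore at most
$$Cm^{-1}\sum_{v=1}^{a+1}(m\rho)^{-(v-1)}\le C\nu^{2r}/n.$$
By Chebyshev's inequality, with prescribed probability,
$$\Big|\frac1m\sum_j\phi(U_j)w_j^{(a)}-\langle\phi,T^a1\rangle\Big|\le C\eta\qquad(\phi=1,G_1,\dots,G_r;\ a\le2r).\tag{8}$$
By Chernoff's bound, all degrees are at most $Cd\nu$ with probability at least $1-1/n$. On that event, $0\le w_j^{(a)}\le C\nu^a$.

**Step 2: eigenvalues and means.** Consider the map
$$(\lambda,\mu)\mapsto\Big(\sum_k\lambda_k^a\mu_k^2\Big)_{a=1}^{2r}.$$
It is injective on $\Theta$, because a signed measure on at most $2r$ nonzero points vanishes if its moments of orders $1,\dots,2r$ vanish.

Its Jacobian is nonsingular. Indeed, a null vector would give a nontrivial relation $\sum_k(u_kp(\lambda_k)+v_kp'(\lambda_k))=0$ for all polynomials $p$ of degree at most $2r$ with $p(0)=0$. Hermite interpolation rules this out.

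Since $\Theta$ is compact, the inverse map is Lipschitz. Thus (8) with $\phi=1$ yields $|\hat\lambda-\lambda|+|\hat\mu-\mu|\le C\eta$.

**Step 3: eigenfunctions.** The functions $b_{ka}$ are bounded and Lipschitz on $\Theta$. Step 1 therefore gives the first two bounds in (3). By (8), uniformly in $u$,
$$\frac1m\sum_jf(u,U_j)w_j^{(a-1)}=\sum_k\lambda_kG_k(u)\,\frac1m\sum_jG_k(U_j)w_j^{(a-1)}=T^a1(u)+O(\eta).$$
With Step 2, this gives the third bound in (3) for each target $Q_k$.

Proposition 3.1 now gives $\max_k\|\hat G_k-G_k\|_\infty\le C\varepsilon$. Together with (5), this gives $\|\hat f-f\|_\infty\le C\varepsilon$, which is the stated rate. ∎

### A.4 Proof of the upper bound in Theorem 3.3

**Step 1: degrees.** For $w\equiv1$ we have $\|X-g\|_\infty\le|X(0)-g(0)|+\int_0^1|X'-g'|$. The right side has expectation at most $(1+L)/\sqrt m$, so (3) holds. Proposition 3.1 gives
$$\|\hat g-g\|_\infty\le C(n^{-1/2}+\kappa^{-s}).$$

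From now on, $h$ is the bandwidth in step 2 of Algorithm 3, and $\varepsilon,\zeta$ refer to it. It satisfies (4) with $A'$ in place of $A$. For large $A'$ we have $\|\hat g-g\|_\infty\le\min(h,C\varepsilon)$.

The function $q$ has bounded $s$-Hölder norm on $[g(0),g(1)]^2$. Extend it to $\mathbb R^2$ with a comparable norm. It suffices to prove
$$\rho^{-1}\sum_{i,j}W_i(x)W_j'(y)E_{ij}=q(x,y)+O(\varepsilon)\tag{9}$$
for all $x,y\in\mathbb X$ within $h$ of $[g(0),g(1)]$. We use Lemma B.2 at most $O(n^3)$ times, so a union bound covers all its applications. Write $t_i=t_i(x)$ and $t_j'=(X_j-y)/h$.

**Step 2: the regression weights.** Lemma B.2(i) and (6) give
$$\hat M_{ab}(x)=\int t^{a+b}K(t)F'(x+ht)\,dt+O(\zeta+\eta/h).$$
We have $F'(x+ht)\ge1/L$ on an interval of length one inside $[-2,2]$. Also, $K$ is positive almost everywhere, being nonnegative, analytic and nonzero. Hence the matrix of integrals has smallest eigenvalue at least $c$. For large $A'$ it follows that $\|\hat M(x)^{-1}\|\le C$.

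By construction, $\sum_iW_i=1$. For $1\le b\le\ell$, two applications of Lemma B.2(i) give $(mh)^{-1}\sum_i\hat\varphi_{a,i}(x)t_i^b=\hat M_{ab}+O(\zeta)$. Therefore
$$\sum_iW_i=1,\qquad\sum_iW_it_i^b=O(\zeta)\quad(1\le b\le\ell).\tag{10}$$
For coefficients $c_i$ as in Lemma B.2, that lemma and (7) also give
$$\Big|\sum_iW_ic_i\Big|\le C.\tag{11}$$

**Step 3: approximation.** Let $P$ be the Taylor polynomial of $q$ of degree $\ell$ at $(x,y)$. By (10) and (5),
$$\sum_{i,j}W_iW_j'P(X_i,X_j)=q(x,y)+O(h\zeta)=q(x,y)+O(\varepsilon).$$
The remainders $R_{ij}=f(U_i,U_j)-P(X_i,X_j)$ are $\mathcal G$-measurable. Since $\|X-g\|_\infty\le C\varepsilon$, they satisfy
$$|R_{ij}|\le C\varepsilon(1+|t_i|)^s(1+|t_j'|)^s.$$
Applying (11) for each $j$ gives $|\sum_iW_iR_{ij}|\le C\varepsilon(1+|t_j'|)^s$. Now condition also on $(z_i)_{i\in V_0}$, which does not change the law of $(z_j)_{j\in V_0'}$, and apply (11) to $V_0'$. This gives $|\sum_{i,j}W_iW_j'R_{ij}|\le C\varepsilon$.

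**Step 4: edge noise.** It remains to bound
$$Z=\rho^{-1}\sum_{i,j}W_iW_j'\big(E_{ij}-\rho f(U_i,U_j)\big).$$
Given $\mathcal G$ and all the vectors $z_i$, its terms are independent and centered. Its variance is at most $\rho^{-1}\sum_iW_i^2\sum_jW_j'^2$.

In Case I, $|W_i|,|W_j'|\le Cn^\gamma/(mh)$ and $d\ge n^{-1/10}$. Bernstein's inequality gives $|Z|\le Cn^{-1/4}\le C\varepsilon$ at all grid points, with probability $1-O(1/n)$.

In Case II, put $\sigma_i=\sum_jz_{ij}$ and $\theta=C/(dh^2)$. For a suitable $C$, we have $\operatorname{Var}(\sigma_i\mid\mathcal G)\le\theta$, and $\max_i|z_i|^2\le\theta$ with probability $1-O(1/n)$. Lemma B.1 then gives
$$|W_i|\le\frac{Ce^{2\theta}}{mh}\,(1+|\sigma_i-x/h|)^{-1}.$$
Note that $1+|t_i|\le(1+|\sigma_i-x/h|)(1+|\sigma_i-X_i/h|)$. By (7), the conditional mean of $\sum_i(1+|\sigma_i-x/h|)^{-2}$ is therefore at most $C(1+\theta)mh$. The summands are independent and lie in $[0,1]$, and $mh\ge c\sqrt n$. By Chernoff's bound the sum itself is at most $C(1+\theta)mh$ at all grid points, with probability $1-O(1/n)$. Thus
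$$\sum_iW_i^2\le\frac{Ce^{5\theta}}{mh},\qquad\max_i|W_i|\le\frac{Ce^{2\theta}}{mh},$$
and likewise for $W'$. Bernstein's inequality gives, at all grid points and with probability $1-O(1/n)$,
$$|Z|\le C(\sqrt v+v),\qquad v=\frac{e^{10\theta}\log n}{ndh^2}.$$
For large $A'$ we have $10\theta\le\Lambda$ and $1/(dh^2)\le\Lambda$. Using (1), the inequality $\Lambda/(e^\Lambda-1)\le e^{-\Lambda/2}$, and $s\ge1$, we obtain
$$v\le\frac{e^\Lambda\Lambda\log n}{n}=(d\Lambda)^{-s}\,e^\Lambda\Big(\frac{\Lambda}{e^\Lambda-1}\Big)^{s+1}\le\kappa_*^{-2s}.$$
This proves (9). ∎

### A.5 Proof of the lower bound in Theorem 3.2

**Step 1: a base graphon.** If $G_*$ is $g$ or $G_1$, take $G_1\propto1+u$. If $G_*=G_k$ with $k\ge2$, take the orthogonal pair $G_1\propto2-u$ and $G_k\propto u-4/9$. All these functions have positive means.

For $r\ge2$, complete them to an orthonormal basis of the polynomials of degree less than $r$. A small generic rotation, followed by sign changes of the added functions, makes every mean positive. It preserves the positivity of $G_1$ and the signs of the derivatives of the functions chosen first.

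Take $\lambda_1=1/4$ and sufficiently small $\lambda_2>\dots>\lambda_r>0$. The resulting graphon $f_0$ is a polynomial of degree at most $r$ in each variable. It belongs to $\mathcal F_r$ for large $L$, and
$$c\le f_0\le1-c,\qquad|\partial_uf_0|\ge c\quad\text{on }[0,1]^2.\tag{12}$$

**Step 2: perturbations.** Let $p\ge2r$ and $0<\delta\le cp^{-s}$. With $\Psi_p$ from Lemma B.4, put
$$H(u)=u+\delta\Psi_p(u),\qquad f_1(u,v)=f_0(H^{-1}(u),H^{-1}(v)).$$
Then $H$ is a distribution function on $[0,1]$ with $1/2\le H'\le3/2$ and $\|H^{-1}\|_s\le C$. By integration by parts, its moments up to order $p$ are those of the uniform law.

Consequently, the functions $G_k\circ H^{-1}$ are orthonormal and have means $\mu_k$, and the degree function of $f_1$ is $g\circ H^{-1}$. So $f_1\in\mathcal F_r$ for $L\ge L_0$. Taking $v=0$ and using (12) gives $\|f_1-f_0\|_\infty\ge c\delta$.

Sampling from $f_1$ is the same as sampling from $f_0$ with latent variables drawn from $H$. If the two network laws are within $1/4$ in total variation, then every estimator errs by at least $c\delta/2$, with probability at least $3/8$, under one of them. We apply this twice.

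**Step 3: the term $n^{-1/2}$.** Take $p=2r$ and $\delta=cn^{-1/2}$. The Kullback–Leibler divergence between the laws of the $n$ latent variables is at most $Cn\delta^2$. For small $c$, Pinsker's inequality gives the required bound on total variation.

**Step 4: the term $(1+\kappa)^{-s}$.** Change the latent law of one node at a time. Fix the latent values $x_j$ of the other nodes. Let $P_z$ be the law of the edges at the changed node when its latent value is $z$. This is a product of Bernoulli laws with parameters $\rho f_0(z,x_j)$, so it is a polynomial in $z$ and is defined for complex $z$.

Consider the filled Bernstein ellipse of $[0,1]$ with parameter $e^t$. Its points satisfy $|z|\le e^t$, and for $t\le1$ they are within $Ct$ of $[0,1]$. Let $M_t$ be the maximum of $\|P_z\|_1$ on it. Lemma B.5 and (12) give
$$\log M_t\le Cde^{rt}\quad(t>0),\qquad\log M_t\le Cdt^2\quad(0<t\le1).$$
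For $t$ bounded away from zero, the second bound follows from the first.

By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), an analytic function bounded by $M_t$ on this ellipse is within $2M_te^{-pt}/(e^t-1)$ of a polynomial of degree $p$, uniformly on $[0,1]$. Apply this to $z\mapsto P_z(S)$ for each event $S$. Since the moments match up to order $p$,
$$\mathrm{TV}\Big(\int_0^1P_z\,dz,\ \int_0^1P_z\,dH(z)\Big)\le4M_te^{-pt}/t.$$

Take $t=\sqrt{\log n/d}$ if $d>\log n$, and $t=r^{-1}\log(e\log n/d)$ otherwise. In both cases,
$$M_t\le n^C,\qquad 1/t\le r\sqrt n,\qquad t\kappa\ge r^{-1}\log n.$$
With $p=\lceil C'(1+\kappa)\rceil$ and $C'$ large, the total variation distance is at most $n^{-2}$, uniformly in the $x_j$. Summing over the $n$ nodes, the two network laws are within $1/n$. The choice $\delta=cp^{-s}$ completes the proof. ∎

### A.6 Proof of the lower bound in Theorem 3.3

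For $r=1$, the graphons of Section A.5 belong to $\mathcal F_{\deg}$ when $L$ is large. This gives the lower bound $c(n^{-1/2}+(1+\kappa)^{-s})$. It suffices if $d\le\log n$ or if $8(s+1)\Lambda\ge\log n$, since then $\kappa_*\asymp\kappa$.

Assume therefore that $d>\log n$ and $e^{(s+1)\Lambda}\le n^{1/8}$. By (1), $d\ge n^c$, and
$$\kappa_*^2\ge c\min\{d,\ (nd/\log n)^{1/(s+1)}\}\ge n^c.$$

**Step 1: hypotheses.** Let $\chi:[0,1]\to[0,1]$ be smooth, nonzero and supported in $(2/3,1)$. Put
$$f^\circ(u,v)=\tfrac12+\tfrac14(u-\tfrac12)\chi(v)+\tfrac14\chi(u)(v-\tfrac12).$$
This graphon takes values in $[1/4,3/4]$ and equals $1/2$ on $[0,2/3]^2$. Its degree function is linear with positive slope.

For small constants $c_0$ and $c_1$, chosen in this order, set
$$p=\lceil(s+1)\Lambda\rceil,\qquad b=c_0p/\kappa_*,\qquad\delta=c_1\kappa_*^{-s}.$$
Choose $J=\lfloor1/(3b)\rfloor\ge n^c$ disjoint intervals $I_x=[x,x+b)$ in $[0,1/3]$. Put $\psi_x(u)=\Psi_p((u-x)/b)$ and $\psi=\psi_{1/3}$, and define
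$$f^x(u,v)=f^\circ(u,v)+\delta\{\psi_x(u)\psi(v)+\psi(u)\psi_x(v)\}.$$
The perturbation has $s$-Hölder norm at most $C\delta(p/b)^s\le1$. It leaves the degree function unchanged, because $\int\Psi_p=0$. So $f^\circ$ and all the $f^x$ lie in $\mathcal F_{\deg}$, and they are pairwise at least $\delta$ apart.

**Step 2: divergence.** Fix $x$. Reveal which nodes lie in $I_x$, and reveal the latent values of all other nodes. This can only increase the divergence between the laws under $f^x$ and $f^\circ$.

Given this information, edges with both ends in $I_x$, or with neither end in $I_x$, have the same law under both graphons and are independent of the rest. The remaining edges form independent rows, one for each node in $I_x$.

Consider one row, with latent value $U$ uniform on $I_x$. Let $Y$ denote its edges to nodes in $(2/3,1]$. The joint law of $(U,Y)$ is the same under both graphons. Under $f^\circ$, the other edges $E_j$ of the row are independent $\mathrm{Bernoulli}(\rho/2)$ variables, independent of $(U,Y)$. The likelihood ratio of the row is
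$$\mathbb E_U\Big[\prod_j\Big(1+\rho\delta\,\psi_x(U)\psi(U_j)\frac{E_j-\rho/2}{(\rho/2)(1-\rho/2)}\Big)\ \Big|\ Y\Big].$$
Expand the product and use orthogonality. The $\chi^2$-divergence of the row is at most
$$\sum_{S\ne\emptyset}\ \mathbb E\big[\mathbb E(\psi_x(U)^{|S|}\mid Y)^2\big]\prod_{j\in S}4\rho\delta^2\psi(U_j)^2.\tag{13}$$
Each expectation here is at most $1$. We claim that for $|S|=1$ it is at most $Ce^{-2p}$, whatever the revealed values are.

The claim is immediate if $\Lambda<1$, since then $p\le s+2$. Suppose $\Lambda\ge1$, and let $P_u$ be the law of $Y$ given $U=u$. Since $|\psi_x|\le1$,
$$\mathbb E\big[\mathbb E(\psi_x(U)\mid Y)^2\big]\le\mathbb E\big|\mathbb E(\psi_x(U)\mid Y)\big|=\Big\|\frac1b\int_{I_x}\psi_x(u)P_u\,du\Big\|_1.$$
The Bernoulli parameters of $P_u$ are affine in $u$. Let $R=\sqrt{p/d}$, which is at most $1/2$ for large $n$. By Lemma B.5, $\|P_z\|_1\le e^{Cp}$ on the complex disc $|z-x|\le R$. Cauchy's estimate bounds the norm of the $j$-th Taylor coefficient at $x$ by $e^{Cp}R^{-j}$.

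The terms with $j<p$ integrate to zero against $\psi_x$. Also $(b/R)^2=c_0^2p/\Lambda\le(s+2)c_0^2$. For small $c_0$, the last display is therefore at most $2e^{Cp}(b/R)^p\le2e^{-2p}$. This proves the claim.

**Step 3: conclusion.** Bound each row's Kullback–Leibler divergence by (13), sum over the rows, and average over the revealed variables. With $t=4d\delta^2b$, this gives
$$\mathrm{KL}(\mathbb P_{f^x}\,\|\,\mathbb P_{f^\circ})\le nb\,(Cte^{-2p}+t^2e^t).$$
By (1) and the inequality $e^\Lambda-1\le\Lambda e^\Lambda$,
$$nbt=4c_0^2c_1^2p^2\Big(\frac{e^\Lambda-1}{\Lambda}\Big)^{s+1}\log n\le4c_1^2p^2e^p\log n.$$
Moreover, $e^p\le e\,n^{1/8}$ and $nb\ge c_0\sqrt{n/\log n}$. Hence $t=o(1)$ and $nbt^2=(nbt)^2/(nb)=o(1)$. The divergence is thus at most $Cc_1^2\log n+o(1)$, which is below $\frac1{10}\log J$ for small $c_1$.

Under this divergence bound and $\delta$-separation, Theorem 2.5 of Tsybakov (2009) states that every estimator errs by at least $\delta/2$, under some hypothesis, with probability at least
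$$\frac{\sqrt J}{1+\sqrt J}\Big(\frac45-\frac1{\sqrt{5\log J}}\Big).$$
This exceeds $1/2$ for large $n$. ∎

### A.7 Proof of Proposition 3.4

Use $f_0$ from Section A.5, with $r=1$ for $\mathcal F_{\deg}$. Condition on all latent variables except $U_i$, and put $t=c'(1+d)^{-1/2}$.

By (12), the network laws for $U_i=u$ and $U_i=u+t$ have Kullback–Leibler divergence at most $Cdt^2$. For small $c'$, both their total variation distance and $t$ are at most $1/10$. The two values of $f_0(U_i,U_j)$ differ by at least $ct$.

Let $e(u)$ be the conditional probability of an error of at least $ct/2$, given $U_i=u$. Then $e(u)+e(u+t)\ge9/10$. Integrating over $u\in[0,1-t]$ gives $2\int_0^1e\ge81/100$. ∎

## B Technical Lemmas

Throughout, $N=\lceil s\rceil+2$ and $0\le a\le2\ell$.

**Lemma B.1.** *Let $z\in\mathbb R^m$, $\sigma=\sum_jz_j$ and $\theta=|z|^2=\sum_jz_j^2$. Put $e(t)=\theta e^\theta(1+|\sigma-t|)^{-N}$. Then, for all real $t,t'$,*
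$$|\varphi_a[z,t]-\varphi_a(\sigma-t)|\le Ce(t),\qquad\Big|\int_{t'}^t\big(\varphi_0[z,y]-K(\sigma-y)\big)dy\Big|\le C\big(e(t)+e(t')\big).$$

*Proof.* Let $R(\omega)=\Pi_z(\omega)e^{-\mathrm i\omega\sigma}$. Then $R(0)=1$, and $|R|\le e^{\theta/2}$ on $[-1,1]$. Its logarithmic derivative is
$$\psi(\omega)=\sum_j\frac{\omega z_j^2}{1+\mathrm i\omega z_j}.$$
On $[-1,1]$ we have $|\psi|\le\theta$, and $|\psi^{(k)}|\le k!\sum_j|z_j|^{k+1}\le k!\,\theta^{(k+1)/2}$ for $k\ge1$. Hence $R-1$ and its first $N+1$ derivatives are bounded by $C\theta e^\theta$. The same bound holds for $(R(\omega)-1)/\omega=\int_0^1R'(y\omega)\,dy$ and its first $N$ derivatives.

The two quantities in the lemma are the absolute values of
$$\int\check\varphi_a\,(R-1)\,e^{\mathrm i\omega(\sigma-t)}d\omega\qquad\text{and}\qquad\int\check K\,\frac{R-1}{\mathrm i\omega}\big(e^{\mathrm i\omega(\sigma-t')}-e^{\mathrm i\omega(\sigma-t)}\big)d\omega.$$
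Bound each Fourier integral both directly and after $N$ integrations by parts. ∎

**Lemma B.2.** *In the setting of Section A.1, let $A$ be large and fix $x\in\mathbb X$. Let $c_i$ be $\mathcal G$-measurable with $|c_i|\le(1+|t_i|)^s$. On $\Omega$, with conditional probability at least $1-Cn^{-5}$ given $\mathcal G$:*

(i) $\displaystyle\Big|\frac1{mh}\sum_{i\in V_0}c_i\big(\hat\varphi_{a,i}(x)-\varphi_a(t_i)\big)\Big|\le C\zeta$;

(ii) $|\hat F(x)-K_h*F(x)|\le C\varepsilon$.

*Part (i) also holds for $V_0'$.*

*Proof.* All probabilities and expectations are conditional on $\mathcal G$. Put $x_0=-B-1$, $Z_i=|\Pi_{z_i}(1)|\ge1$, and
$$\tau_i(y)=(1+|t_i(y)|)^{-N},\qquad D_i(y)=\varphi_a[z_i,y/h]-\varphi_a(t_i(y)).$$
For $|y|\le B+1$ we have $\tau_i(y)\ge ch^N$. Since $|\Pi_z(\omega)|$ increases with $|\omega|$, we also have $|\varphi_a[z_i,y/h]|+|D_i(y)|\le CZ_i$.

**Step 1: truncation.** We define events $J_i$, each depending on the edges from $i$ to $V_1$, such that
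$$\mathbb E\,Z_i\mathbf 1_{J_i^c}\le Ch^{2N+1}.\tag{14}$$

*Case I.* Take $J_i=\{Z_i\le n^\gamma\}$. Put $b=1/\log(e\nu)\le1$ and $v_j=|w_j|/(m\rho h)$. By (3), $\rho\sum_jv_j\le C/h$ and $v_j\le C\nu^{r+1}$, so $v_j^b\le C$. Using $(1+v^2)^{(1+b)/2}\le1+v^{1+b}$, we get
$$\mathbb EZ_i^{1+b}\le\exp\Big(\rho\sum_jv_j^{1+b}\Big)\le e^{C/h}.$$
Since $b\log n=\kappa\ge A/h$, for large $A$ it follows that
$$\mathbb EZ_i\mathbf 1_{J_i^c}\le n^{-\gamma b}e^{C/h}=e^{C/h-\gamma\kappa}\le e^{-1/h}.$$
This proves (14). In this case set $\tilde D_i(y)=\hat\varphi_{a,i}(y)-\varphi_a(t_i(y))$.

*Case II.* Now the weights are bounded. Take
$$J_i=\Big\{\sum_{j\in V_1}E_{ij}\le Cd,\quad\Big|h\sum_jz_{ij}-X_i\Big|\le C\sqrt{\log n/d}\Big\}.$$
For a suitable $C$, Bernstein's inequality gives $\mathbb P(J_i^c)\le n^{-2N-8}$. Also $\mathbb EZ_i^2\le\exp(C/(dh^2))\le n$. Cauchy–Schwarz and $h\ge n^{-1/2}$ give (14).

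On $J_i$, for large $A$,
$$|z_i|^2\le\frac C{dh^2}\le\frac\gamma2\log n,\qquad\Big|\sum_jz_{ij}-X_i/h\Big|\le C\log n.\tag{15}$$
In particular, $Z_i\le n^\gamma$ on $J_i$. In this case set $\tilde D_i=D_i\mathbf 1_{J_i}$.

In both cases the functions $\tilde D_i$ are independent, and $|\tilde D_i-D_i|\le CZ_i\mathbf 1_{J_i^c}$. With probability at least $1-n^{-5}$, they all coincide with $\hat\varphi_{a,i}-\varphi_a(t_i)$.

**Step 2: size and mean.** For $a=0$, put $S_i=h^{-1}\int_{x_0}^x\tilde D_i(y)\,dy$ and $\bar\tau_i=\tau_i(x)+\tau_i(x_0)$. We claim that
$$|\tilde D_i(x)|\le Cn^{2\gamma}\tau_i(x),\qquad|S_i|\le Cn^{2\gamma}\bar\tau_i,\tag{16}$$
$$|\mathbb E\tilde D_i(x)|\le C\beta\tau_i(x),\qquad|\mathbb ES_i|\le C\beta\bar\tau_i.\tag{17}$$

In Case I, (16) follows from $|\tilde D_i|\le Cn^\gamma$, $\tau_i\ge ch^N$ and $h\ge1/\log n$.

In Case II, apply Lemma B.1 to $z_i$ on $J_i$. By (15), $\theta e^\theta\le n^\gamma$, and $\sigma$ is within $C\log n$ of $X_i/h$. Replacing $\sigma$ by $X_i/h$ in the decay factors costs at most $C(\log n)^N$. It remains to bound the integral of $K(\sigma-y)-K(X_i/h-y)$ over $[x_0/h,x/h]$. This is a difference of two integrals of $K$, over intervals of length at most $C\log n$ adjacent to $t_i(x)$ and $t_i(x_0)$. It is therefore at most $C(\log n)^{N+1}\bar\tau_i$, and (16) follows.

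For (17), the coordinates of $\mathbb Ez_i$ sum to $X_i/h$, and
$$|\mathbb Ez_i|^2\le\frac{C\nu^{2r}}{nh^2}\le C\beta\le C.$$
By (2) and Lemma B.1, the bounds (17) hold with $D_i$ in place of $\tilde D_i$. By (14), truncation changes the two means by at most $Ch^{2N}\le C\beta\tau_i(x)$.

**Step 3: summation.** We have $|c_i|\tau_i(x)\le(1+|t_i|)^{-2}$. Hoeffding's inequality, together with (7), (16) and (17), gives
$$\Big|\sum_ic_i\tilde D_i(x)\Big|+\Big|\sum_iS_i\Big|\le C\beta mh+Cn^{2\gamma}\sqrt{mh\log n}\le Cmh\zeta$$
with probability at least $1-n^{-5}$. This proves (i).

For (ii), we have
$$\hat F(x)=\frac1m\sum_iS_i+K_h*F_m(x)-K_h*F_m(x_0).$$
Here $\|F_m-F\|_\infty\le C\eta$. Also $K_h*F(x_0)\le Ch^N$, because $F$ vanishes to the left of $-B$. Now use (5). ∎

**Lemma B.3.** *Let $F_1,F_2$ be continuous distribution functions. Suppose each is supported on an interval in $[-B,B]$, on which its slopes lie in $[1/B,B]$. Suppose also that $|\Delta_t^{\ell+1}F_k(x)|\le B(|t|^s+1/n)$ whenever $x$ and $x+(\ell+1)t$ lie in that interval. Then, for $0<h\le1$,*
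$$\|F_1^{-1}-F_2^{-1}\|_\infty\le C\big(\|K_h*(F_1-F_2)\|_\infty+h^s+1/n\big).$$

*Proof.* Put $D=F_1-F_2$ and $\xi=\|K_h*D\|_\infty$. We may assume that $\xi$ and $h$ are below a small constant, since otherwise the claim is trivial. Then $\|D\|_\infty\le\xi+Ch\le1/4$. So the intersection $I$ of the two supports contains $F_1^{-1}([1/3,2/3])$ and has length at least $1/(3B)$.

On each side of $I$, one of the two functions is constant and $|D|$ increases towards $I$. Hence $|D|$ attains its maximum at some $x\in I$.

Let $M=2^{\ell+3}\int|t|K(t)\,dt$. Since $h$ is small, we may assume by symmetry that $[x,x+(\ell+1)Mh]\subset I$. For $0\le t\le Mh$,
$$\Big|D(x)+\sum_{j=1}^{\ell+1}(-1)^j\binom{\ell+1}jD(x+jt)\Big|\le C(h^s+1/n).$$
Average over $t$. On an interval of length $jMh$, the means of $D$ and $K_h*D$ differ by at most $2\|D\|_\infty\int|t|K(t)\,dt/M$. Therefore
$$\|D\|_\infty\le2^{\ell+1}\xi+\tfrac12\|D\|_\infty+C(h^s+1/n).$$

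Finally, fix $u$. The interval between $F_1^{-1}(u)$ and $F_2^{-1}(u)$ is covered by the two supports, and each $F_k$ increases by at most $\|D\|_\infty$ across it. Its length is thus at most $2B\|D\|_\infty$. ∎

**Lemma B.4.** *For each integer $p\ge1$ there is a smooth function $\Psi_p$, supported in $(0,1)$, that is orthogonal to all polynomials of degree less than $p$. It satisfies $\|\Psi_p\|_\infty=1$ and $\|\Psi_p^{(k)}\|_\infty\le C_kp^k$ for every $k$. In particular, $\|\Psi_p\|_s\le Cp^s$.*

*Proof.* Let $\phi$ be smooth and supported in $(0,1)$, with $\|\phi\|_\infty=1$. Set
$$\Psi_p(u)=\binom p{\lfloor p/2\rfloor}^{-1}\sum_{j=0}^p(-1)^j\binom pj\,\phi\big((p+1)u-j\big).$$
The summands have disjoint supports, which gives the norm bounds. Orthogonality holds because a $p$-th difference annihilates polynomials of degree less than $p$. ∎

**Lemma B.5.** *Let $q_j$ be at most $n$ complex numbers. Let $P$ be the product of the complex measures $(1-\rho q_j,\ \rho q_j)$ on $\{0,1\}$, and let $\|P\|_1$ be the sum of the absolute values of its masses. Then $\log\|P\|_1\le2d\max_j|q_j|$. If $c\le\operatorname{Re}q_j\le1-c$ for all $j$, then also $\log\|P\|_1\le c^{-1}d\max_j|\operatorname{Im}q_j|^2$.*

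*Proof.* We have $\|P\|_1=\prod_j(|\rho q_j|+|1-\rho q_j|)$. Each factor is at most $1+2\rho|q_j|$, which gives the first bound. For the second, use $|z|\le\operatorname{Re}z+(\operatorname{Im}z)^2/(2\operatorname{Re}z)$, valid when $\operatorname{Re}z>0$. Applied to both terms, it bounds each factor by $1+\rho|\operatorname{Im}q_j|^2/c$. ∎
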